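# A THREE-BALL CHARACTERIZATION OF NONEXPANSIVE RETRACTS IN SMOOTH, STRICTLY CONVEX AND REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a nonempty closed subset $C$ of a smooth, strictly convex and reflexive Banach space is a sunny nonexpansive retract if and only if any three closed balls with centers in $C$ that have a common point have one in $C$. This happens exactly when $C$ is convex and all its tangent cones are sunny generalized nonexpansive retracts. The three-ball criterion also holds for retracts of a convex subset. It remains valid for boundedly weakly compact sets in any smooth Banach space, and for closed sets in any uniformly smooth Banach space.

**KEYWORDS:** Nonexpansive retract; Sunny generalized nonexpansive retract; Intersection of balls; Chebyshev center; Tangent cone.

## 1. INTRODUCTION

Let $K$ be a convex subset of a real Banach space $E$. A nonempty set $C\subset K$ is a nonexpansive retract of $K$ if some mapping $Q:K\to C$ fixes every point of $C$ and satisfies $\|Qx-Qy\|\le\|x-y\|$ for all $x,y\in K$. The nonexpansive retracts of a Hilbert space are its nonempty closed convex subsets, and the metric projection serves as $Q$.

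In Banach spaces this projection has four counterparts: the metric projection, the generalized projection, the sunny generalized nonexpansive retraction, and the sunny nonexpansive retraction. If $E$ is smooth, strictly convex and reflexive, the first two exist for every nonempty closed convex set. Ibaraki and Kimura [12] proved convergence theorems for the third and applied them to the shrinking projection method. Their work rests on the following description of its ranges, in which $J$ is the duality mapping.

**Theorem 1.1** (Kohsaka–Takahashi [15]). *A nonempty subset $D$ of a smooth, strictly convex and reflexive Banach space is a sunny generalized nonexpansive retract of the space if and only if $JD$ is closed and convex.*

The corresponding problem for the fourth projection goes back to Bruck [3, 4]. It is basic to fixed point theory: when $E$ is strictly convex and reflexive and $K$ is closed, the nonexpansive retracts of $K$ are exactly the nonempty fixed point sets of its nonexpansive self-mappings [4]. Descriptions have been obtained in special situations, including finite-dimensional spaces [9], the spaces $\ell^p$ [6], and convex sets with interior points; see the survey of Kopecká and Reich [16]. For subspaces, the answer is the following.

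**Theorem 1.2** (Calvert [5]). *A closed subspace $M$ of a smooth, strictly convex and reflexive Banach space is the range of a linear projection of norm at most one if and only if $JM$ is a linear subspace.*

Honda, Takahashi and Yao [11] related the two kinds of retracts for cones and half-spaces. In another direction, Beauzamy and Maurey [2] studied optimal sets, which are defined by comparing the distances to all points of a set at once. They showed that optimal closed subspaces of the spaces in Theorem 1.2 are ranges of contractive projections; see also Beauzamy [1].

In this paper, we show that the distances to three points at a time decide the problem. Let $E$ be smooth, strictly convex and reflexive, and let $K$ be closed and convex. We prove that a nonempty closed set $C\subset K$ is a sunny nonexpansive retract of $K$ if and only if any three closed balls centered in $C$ that meet in $K$ also meet in $C$.

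In Section 3 we pass from three balls to arbitrarily many. In Section 4 we construct the retraction. There we assume either that $E$ is smooth and $C$ is boundedly weakly compact, or that $E$ is uniformly smooth and $C$ is closed. In Section 5 we return to the spaces of Theorem 1.1. We identify the retracts as the closed sets stable under one ternary operation, and we extend Theorem 1.2 to all closed convex sets by means of their tangent cones. We end by showing that neither smoothness nor compactness can simply be omitted.

## 2. Preliminaries

We write $B[a,r]$ for the closed ball with center $a$ and radius $r\ge0$, and we put $q(u)=\|u\|^2/2$. The space $E$ is smooth if $q$ is Gâteaux differentiable. Its derivative is then the normalized duality mapping $J:E\to E^*$. We use the following standard facts for a smooth space $E$; see [23].

(i) $J$ is homogeneous and norm-to-weak* continuous, and $\langle v-u,Ju\rangle\le q(v)-q(u)$ for all $u,v\in E$.

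(ii) If $E$ is strictly convex and reflexive, then $J$ is bijective and $J^{-1}$ is norm-to-weak continuous.

(iii) If $E$ is uniformly smooth, then $E$ is reflexive and $J$ is uniformly norm-to-norm continuous on bounded sets.

A retraction $Q$ of $K$ onto $C$ is sunny if $Q(Qx+t(x-Qx))=Qx$ whenever $x\in K$, $t\ge0$ and $Qx+t(x-Qx)\in K$. Put $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A set $D$ is a sunny generalized nonexpansive retract of $E$ if there is a sunny retraction $R$ of $E$ onto $D$ with $V(Rx,y)\le V(x,y)$ for all $x\in E$ and $y\in D$; see [12].

A set is boundedly weakly compact if its intersection with each closed ball is weakly compact. Every weakly closed subset of a reflexive space has this property.

We say that $C\subset K$ has the **$n$-ball property in $K$** if, for all $x\in K$ and $a_1,\dots,a_n\in C$, there is $z\in C$ such that
$$\|z-a_i\|\le\|x-a_i\|\qquad(i=1,\dots,n).$$
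The centers need not be distinct. Equivalently, any $n$ closed balls centered in $C$ that meet in $K$ also meet in $C$. A nonexpansive retract of $K$ has this property for every $n$, since we may take $z=Qx$.

**Lemma 2.1** (Bruck [3], Reich [19]). *Let $K$ be a convex subset of a smooth Banach space. A retraction $Q$ of $K$ onto $C\subset K$ is sunny and nonexpansive if and only if $\langle x-Qx,J(Qx-y)\rangle\ge0$ for all $x\in K$ and $y\in C$.*

We also need two variational principles. A maximum is called strong if every maximizing sequence converges in norm to the maximum point.

**Theorem 2.2** (Stegall [22]; see also [18]). *Let $S$ be a nonempty weakly compact convex subset of a Banach space $X$, let $f:S\to\mathbb R$ be bounded and continuous, and let $\varepsilon>0$. Then $f+\ell$ attains a strong maximum on $S$ for some $\ell\in X^*$ with $\|\ell\|\le\varepsilon$.*

**Theorem 2.3** (Ekeland [7]). *Let $C$ be a closed subset of a Banach space and $\varphi:C\to[0,\infty)$ a continuous function. For each $y_0\in C$ and $\varepsilon>0$, there is $y\in C$ such that $\varphi(y)\le\varphi(y_0)$ and $\varphi(y')\ge\varphi(y)-\varepsilon\|y'-y\|$ for all $y'\in C$.*

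## 3. Intersection theorem for closed balls

In this section, we pass from three balls to an arbitrary family. The result may be compared with the theorem of Lindenstrauss [17], which reduces the intersection property for finitely many pairwise intersecting balls to the case of four balls.

We replace the unknown common point by a chain of points, each of which interacts with at most three others. We then use the familiar fact that a differentiable convex function is minimized on a product of convex sets once it is minimized in each variable separately.

**Theorem 3.1.** *Let $E$ be a smooth Banach space, $K$ a convex subset of $E$, and $C$ a nonempty subset of $K$ with the three-ball property in $K$. Let $x\in K$.*

(i) *If $C$ is boundedly weakly compact, then there is $z\in C$ with $\|z-a\|\le\|x-a\|$ for all $a\in C$.*

(ii) *If $E$ is uniformly smooth, then for each finite set $F\subset C$ and each $\varepsilon>0$ there is $z\in C$ with $\|z-a\|\le\|x-a\|+\varepsilon$ for all $a\in F$.*

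*Proof.* Let $a_1,\dots,a_n\in C$ and $r_i=\|x-a_i\|$. For $\mathbf z=(z_1,\dots,z_n)\in E^n$, define
$$G(\mathbf z)=\sum_{i=1}^n(\|z_i-a_i\|-r_i)_+^2+\sum_{i=1}^{n-1}\|z_i-z_{i+1}\|^2,$$
where $t_+=\max\{t,0\}$. This function is continuous and convex, and its sublevel sets are bounded.

The function $u\mapsto(\|u\|-r)_+^2$ has the Gâteaux derivative $2J(u-\pi_ru)$, where $\pi_r$ is the radial retraction onto $B[0,r]$. Thus $G$ is Gâteaux differentiable. Since $\pi_r$ is Lipschitz, the derivative of $G$ is uniformly continuous on bounded sets in case (ii). From convexity and $G(x,\dots,x)=0$, we have
$$\sum_{i=1}^n\langle x-z_i,\partial_iG(\mathbf z)\rangle\le-G(\mathbf z).\tag{3.1}$$

Put $\gamma=\inf_{C^n}G$. For $\mathbf z\in C^n$ and $t\in(0,1)$, let $\mathbf z(i,t)$ be obtained from $\mathbf z$ by replacing $z_i$ with $u=z_i+t(x-z_i)\in K$. The $i$-th variable enters $G$ only through its distances to $a_i$, $z_{i-1}$ and $z_{i+1}$, with the missing neighbor omitted at the ends of the chain. Moreover, $G$ is nondecreasing in these distances. By the three-ball property, we can replace $u$ by a point of $C$ without increasing $G$. Hence
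$$G(\mathbf z(i,t))\ge\gamma.\tag{3.2}$$

Take a minimizing sequence $\{\mathbf z^k\}\subset C^n$. In case (i), the infimum is attained by weak lower semicontinuity, and we take a constant sequence. In either case, (3.2) gives
$$\gamma\le G(\mathbf z^k)+t\langle x-z_i^k,\partial_iG(\mathbf z^k)\rangle+t\,\omega(t),$$
where $\omega$ is independent of $i$ and $k$, and $\omega(t)\to0$ as $t\downarrow0$. Summing over $i$ and using (3.1), we obtain
$$n\gamma\le(n-t)G(\mathbf z^k)+nt\,\omega(t).$$
Letting $k\to\infty$, we get $\gamma\le n\omega(t)$. Therefore $\gamma=0$.

If $G(\mathbf z)\le\eta^2$ with $\eta\ge0$, then $\|z_1-a_i\|\le r_i+n\eta$ for every $i$. This proves (ii). In case (i), we may take $\eta=0$. The weakly compact sets $C\cap B[a,\|x-a\|]$, $a\in C$, therefore have the finite intersection property, and (i) follows. □

## 4. Existence theorems for sunny nonexpansive retractions

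In this section, we solve the variational inequality of Lemma 2.1. Throughout the next two lemmas, $E$, $K$, $C$ and $x$ are as in Theorem 3.1, and
$$W(b,y)=\langle x-b,J(b-y)\rangle\qquad(b,y\in E).$$
For each $y$, the function $W(\cdot,y)$ is norm continuous and bounded on bounded sets. We also have
$$W(a,b)+W(b,a)=-\|a-b\|^2.\tag{4.1}$$

Since $W$ need not be weakly continuous, we cannot simply take weak limits of approximate solutions. We use a minimal set instead, in the spirit of Kirk's fixed point theorem [13] and of Perron's method.

**Lemma 4.1.** *If $C$ is boundedly weakly compact, then there is $z\in C$ with $W(z,y)\ge0$ for all $y\in C$.*

*Proof.* We may assume that $x\notin C$. Fix $y_0\in C$, and put $\rho=\|x-y_0\|$, $L=2\rho$ and $D=C\cap B[y_0,\rho]$. For $a\in E$ and $h>0$, let $\Gamma_h(a)$ be the set of all $a'\in B[a,Lh]$ such that
$$q(a'-y)\le q(a-y)+h\sup_{b\in B[a,Lh]}W(b,y)\quad\text{for all }y\in C.\tag{4.2}$$
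This set is closed and convex. If $a'\in\Gamma_h(a)$, then both $B[a,Lh]$ and $B[a',Lk]$ lie in $B[a,L(h+k)]$. Hence
$$\Gamma_k(a')\subset\Gamma_{h+k}(a)\qquad(a'\in\Gamma_h(a),\ k>0).\tag{4.3}$$

Call a nonempty weakly compact set $A\subset D$ *admissible* if $A\cap\Gamma_h(a)\ne\emptyset$ for all $a\in A$ and $h>0$. By (4.3), it is enough to check this for $h\le h_0$, where $h_0>0$ is independent of $a$.

We first show that $D$ is admissible. Let $a\in D$ and $u(s)=x+e^{-s}(a-x)$ for $s\ge0$. Then $u(s)\in K\cap B[y_0,\rho]$ and $\|u(s)-a\|\le Ls$. Since $u'(s)=x-u(s)$, we have
$$q(u(h)-y)=q(a-y)+\int_0^hW(u(s),y)\,ds.$$
Theorem 3.1(i) gives $a'\in C$ with $\|a'-y\|\le\|u(h)-y\|$ for all $y\in C$. Thus (4.2) holds. The choices $y=y_0$ and $y=a$ show that $a'\in D\cap B[a,Lh]$, as required.

By weak compactness, the intersection of a chain of admissible sets is admissible. Zorn's lemma therefore gives a minimal admissible set $A$.

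Next, we show that $A$ is a singleton. Suppose that its diameter $d$ is positive. Note that $d\le L$, and put $\varepsilon=d^2/(8L)$. The closed convex hull of $A\times A$ is weakly compact by Krein's theorem. By Theorem 2.2, there are $\ell_1,\ell_2\in E^*$ of norm at most $\varepsilon$ such that
$$(a,b)\mapsto q(a-b)+\ell_1(a)+\ell_2(b)$$
attains a strong maximum on this hull, at a point $(a_0,b_0)$. This function is convex, so it has a maximizing sequence in $A\times A$. Hence $a_0,b_0\in A$, and
$$q(a_0-b_0)\ge \frac{d^2}{2}-2\varepsilon d\ge\frac{d^2}{4}.$$
By (4.1) and symmetry, we may assume that $W(a_0,b_0)\le-d^2/4$. Choose $0<r<\|a_0-b_0\|$ such that
$$W(b,b_0)\le-d^2/8\qquad(b\in B[a_0,2r]).\tag{4.4}$$

The continuous convex function $g(a)=q(a-b_0)+\ell_1(a)$ attains a strong maximum on $A$ at $a_0$. So there is $\delta>0$ such that $g\le g(a_0)-2\delta$ on $A\setminus B[a_0,r]$. The set
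$$A'=\{a\in A:g(a)\le g(a_0)-\delta\}$$
is weakly compact, contains $b_0$, and does not contain $a_0$. Since $g$ is Lipschitz on $A$, we can choose $h_0>0$ such that $Lh_0\le r$ and $|g(a)-g(a')|\le\delta$ for all $a,a'\in A$ with $\|a-a'\|\le Lh_0$.

Let $a\in A'$ and $0<h\le h_0$, and take $a'\in A\cap\Gamma_h(a)$. If $a\notin B[a_0,r]$, then
$$g(a')\le g(a)+\delta\le g(a_0)-\delta.$$
If $a\in B[a_0,r]$, then (4.2) with $y=b_0$ and (4.4) give
$$g(a')\le g(a)-\frac{hd^2}{8}+\varepsilon Lh=g(a).$$
In both cases $a'\in A'$. Thus $A'$ is admissible, which contradicts the minimality of $A$.

Consequently $A=\{z\}$ for some $z\in C$, and $z\in\Gamma_h(z)$ for all $h>0$. By (4.2), we have $\sup_{b\in B[z,Lh]}W(b,y)\ge0$ for every $y\in C$. Letting $h\downarrow0$ gives $W(z,y)\ge0$. □

In a uniformly smooth space, we do not need $C$ to be weakly closed. The proof combines Theorem 2.3 with the method of minimizing a mean of squared distances, as used by Reich [21] and by Takahashi and Ueda [24].

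**Lemma 4.2.** *If $E$ is uniformly smooth and $C$ is closed, then there is $z\in C$ with $W(z,y)\ge0$ for all $y\in C$.*

*Proof.* Fix $y_0\in C$ and put $D=C\cap B[y_0,\|x-y_0\|+1]$. Let $F\subset C$ be a finite set containing $y_0$, and let $0<h<1$. By Theorem 3.1(ii), there is a sequence $\{b_k\}\subset C$ with $b_0=y_0$ and
$$\|b_{k+1}-y\|\le\|b_k+h(x-b_k)-y\|+h^2\qquad(y\in F).$$
Taking $y=y_0$, we see by induction that $b_k\in D$. For $y\in F$, uniform smoothness gives
$$q(b_{k+1}-y)\le q(b_k-y)+hW(b_k,y)+h\eta_y(h),$$
where $\eta_y$ is independent of $k$ and $F$, and $\eta_y(h)\to0$ as $h\downarrow0$. With $N=\lceil h^{-2}\rceil$, summation yields
$$\frac1N\sum_{k=0}^{N-1}W(b_k,y)\ge-h\,q(y_0-y)-\eta_y(h).$$
These averages define means on $D$, that is, positive functionals of norm one on $\ell^\infty(D)$. Let $\mu$ be a weak* cluster point of these means as $F$ increases and $h\downarrow0$. Writing $\mu_b$ for the mean in the variable $b$, we have
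$$\mu_bW(b,y)\ge0\qquad(y\in C).\tag{4.5}$$

Put $\varphi(u)=\mu_b\,q(u-b)$. By uniform smoothness, $\varphi$ is Fréchet differentiable, with
$$\langle w,\varphi'(u)\rangle=\mu_b\langle w,J(u-b)\rangle\qquad(w\in E).$$
Since $W(b,y)=\langle x-y,J(b-y)\rangle-\|b-y\|^2$, inequality (4.5) reads
$$\langle x-y,\varphi'(y)\rangle\le-2\varphi(y)\qquad(y\in C).\tag{4.6}$$

We show that $\inf_C\varphi=0$. Let $\varepsilon>0$, and take $y\in C$ as in Theorem 2.3. Since $\varphi$ has bounded sublevel sets, $\|x-y\|\le M$ for a constant $M$ independent of $\varepsilon$. By reflexivity and the separation theorem, $\varphi'(y)$ lies in the norm closed convex hull of $J(y-D)$. Hence there is a finite convex combination $\xi=\sum_i\lambda_iJ(y-a_i)$, with $a_i\in D$, such that $\|\xi-\varphi'(y)\|\le\varepsilon$.

For $0<h<1$, Theorem 3.1(ii) gives $y_h\in C$ such that
$$\|y_h-y\|\le hM+h^2,\qquad\|y_h-a_i\|\le\|y+h(x-y)-a_i\|+h^2$$
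for every $i$. It follows that
$$\langle y_h-y,\xi\rangle\le\sum_i\lambda_i\bigl(q(y_h-a_i)-q(y-a_i)\bigr)\le h\langle x-y,\xi\rangle+o(h).$$
Using the choice of $y$ and (4.6), we obtain
$$
\begin{aligned}
-\varepsilon(hM+h^2)&\le\varphi(y_h)-\varphi(y)=\langle y_h-y,\varphi'(y)\rangle+o(h)\\
&\le-2h\varphi(y)+2\varepsilon Mh+o(h).
\end{aligned}
$$
Thus $2\varphi(y)\le3\varepsilon M$, and so $\inf_C\varphi=0$.

Since $\|y-y'\|^2\le4\varphi(y)+4\varphi(y')$, a minimizing sequence converges to some $z\in C$ with $\varphi(z)=0$. Fix $y\in C$ and $\eta>0$. By continuity at $z$ and boundedness on $D$, there is $c>0$ such that
$$|W(b,y)-W(z,y)|\le\eta+c\,q(b-z)\qquad(b\in D).$$
Applying $\mu$ and letting $\eta\downarrow0$, we conclude that $W(z,y)=\mu_bW(b,y)\ge0$. □

We now obtain the main result.

**Theorem 4.3.** *Let $E$ be a smooth Banach space, $K$ a convex subset of $E$, and $C$ a nonempty closed subset of $E$ contained in $K$. Suppose that $C$ is boundedly weakly compact or that $E$ is uniformly smooth. Then the following conditions are equivalent:*

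(i) *$C$ is a sunny nonexpansive retract of $K$;*

(ii) *$C$ is a nonexpansive retract of $K$;*

(iii) *$C$ has the three-ball property in $K$.*

*Proof.* It is clear that (i) implies (ii) and that (ii) implies (iii). Assume (iii). Put $Qx=x$ for $x\in C$. For $x\in K\setminus C$, let $Qx$ be a point given by Lemma 4.1 or Lemma 4.2. By Lemma 2.1, $Q$ is sunny and nonexpansive. □

For uniformly smooth spaces, the equivalence of (i) and (ii) is due to Bruck [3]; see [16] for later versions. The point of Theorem 4.3 is condition (iii). Since it involves only finitely many points, it passes to ultrapowers, and this gives a stability theorem.

**Theorem 4.4.** *Let $E$ be a uniformly smooth Banach space and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $K\subset E$ be convex with diameter at most one, and let $C\subset K$ be nonempty. Suppose that for all $x\in K$ and $a_1,a_2,a_3\in C$ there is $z\in C$ with*
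$$\|z-a_i\|\le\|x-a_i\|+\delta\qquad(i=1,2,3).$$
*Then some retraction $Q$ of $K$ onto $C$ satisfies $\|Qx-Qx'\|\le\|x-x'\|+\varepsilon$ for all $x,x'\in K$.*

*Proof.* We claim that, for a suitable $\delta$, each $x\in K$ admits $z\in C$ with
$$\langle x-z,J(z-y)\rangle\ge-\varepsilon^2/2\qquad(y\in C).\tag{4.7}$$
Otherwise there are counterexamples $K_k$, $C_k$, $x_k$ for $\delta=1/k$. After translation, we may assume that $0\in C_k$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$; see [10] for the standard facts on ultrapowers. The space $E_{\mathcal U}$ is uniformly smooth, and its duality mapping acts coordinatewise. The closed set $(C_k)_{\mathcal U}$ has the three-ball property in the convex set $(K_k)_{\mathcal U}$. By Lemma 4.2, there are $z_k\in C_k$ such that
$$\lim_{\mathcal U}\langle x_k-z_k,J(z_k-y_k)\rangle\ge0$$
for every choice of $y_k\in C_k$. Choosing $y_k$ to violate (4.7) gives a contradiction.

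Define $Qx=z$ by (4.7), taking $Qx=x$ on $C$. Put $s=\|Qx-Qx'\|$. Adding (4.7) for $(x,y)=(x,Qx')$ and $(x',Qx)$, we get $s^2\le s\|x-x'\|+\varepsilon^2$. Hence $s\le\|x-x'\|+\varepsilon$. □

## 5. Characterization theorems by centers and tangent cones

In this section, we turn Theorem 4.3 into counterparts of Theorems 1.1 and 1.2. Let $E$ be smooth, strictly convex and reflexive, and let $K\subset E$ be nonempty, closed and convex.

For $a_1,a_2,a_3\in K$, let $m_p(a_1,a_2,a_3)$ be the minimizer over $u\in K$ of
$$\sum_{i=1}^3\|u-a_i\|^p\quad(1<p<\infty),\qquad \max_{1\le i\le3}\|u-a_i\|^2\quad(p=\infty).$$
It exists and is unique by reflexivity and strict convexity. Thus $m_2$ is the barycenter and $m_\infty$ is the Chebyshev center, both relative to $K$.

For any $u$, some point of the segment $[a,b]$ is at least as near as $u$ to both $a$ and $b$. Minimizing along this segment, we find
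$$m_p(a,a,b)=(1-\theta_p)a+\theta_pb,\tag{5.1}$$
where $\theta_p\in(0,1)$ depends only on $p$. A closed set stable under this binary operation is convex.

**Theorem 5.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space, $K\subset E$ a closed convex set, and $C$ a nonempty closed subset of $K$. Fix $p\in(1,\infty]$. Then the following conditions are equivalent:*

(i) *$C$ is a sunny nonexpansive retract of $K$;*

(ii) *$C$ is a nonexpansive retract of $K$;*

(iii) *$C$ has the three-ball property in $K$;*

(iv) *$m_p(a_1,a_2,a_3)\in C$ for all $a_1,a_2,a_3\in C$.*

*Proof.* As before, (i) implies (ii) and (ii) implies (iii). Applying (iii) to $x=m_p(a_1,a_2,a_3)$ and using the uniqueness of the minimizer, we get (iv).

Assume (iv). By (5.1), $C$ is convex, and hence boundedly weakly compact. By Theorem 4.3, it suffices to prove (iii). Let $x\in K$ and $a_1,a_2,a_3\in C$, and let $z$ minimize
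$$H(u)=\sum_{i=1}^3(\|u-a_i\|-\|x-a_i\|)_+^2$$
over $C$. We must show that $H(z)=0$.

Suppose not. Then the set $I=\{i:\|z-a_i\|>\|x-a_i\|\}$ is nonempty, and
$$H'(z)=\sum_{i\in I}\lambda_iJ(z-a_i)$$
with all $\lambda_i>0$. This functional is nonnegative on $C-z$. On the other hand,
$$\langle x-z,J(z-a_i)\rangle\le q(x-a_i)-q(z-a_i)<0\qquad(i\in I).\tag{5.2}$$
For $i\in I$, we shall choose $b_i=z+t_i(a_i-z)\in C$ with $0<t_i\le1$.

Let $p<\infty$. Choose the $t_i$ so that $t_i^{p-1}\|z-a_i\|^{p-2}=c\lambda_i$ for one small constant $c>0$, and put $b_i=z$ for $i\notin I$. The derivative of $\sum_i\|\cdot-b_i\|^p$ at $z$ is $pcH'(z)$. So $z$ minimizes this function over $C$. By (5.2), it does not minimize it over $K$. Hence $m_p(b_1,b_2,b_3)\notin C$, a contradiction.

Let $p=\infty$. Choose the $t_i$ so that the distances $\|z-b_i\|$ have a common value $\rho>0$. The point $z$ minimizes $\sum_{i\in I}(\lambda_i/t_i)\,q(\cdot-b_i)$ over $C$, since the derivative of this function at $z$ is $H'(z)$. Therefore $\max_{i\in I}\|u-b_i\|\ge\rho$ for every $u\in C$. By (5.2), this maximum is less than $\rho$ at $z+t(x-z)\in K$ for small $t>0$. Repeating points if necessary, we obtain a triple in $C$ whose Chebyshev center lies outside $C$. This is again a contradiction. □

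Klee [14] and Garkavi [8] characterized inner product spaces by requiring Chebyshev centers to lie in convex hulls. The case $p=\infty$ above is a version of their theorem for a single set. Condition (iv) also allows us to build every retract from below.

**Corollary 5.2.** *Let $E$, $K$ and $p$ be as in Theorem 5.1, and let $A_0\subset K$ be nonempty. Put*
$$A_{n+1}=\{m_p(a,b,c):a,b,c\in A_n\}\qquad(n\ge0).$$
*Then the closure $C$ of $\bigcup_nA_n$ is the smallest nonexpansive retract of $K$ containing $A_0$.*

*Proof.* The sets $A_n$ increase, so their union is stable under $m_p$. By (5.1), $C$ is convex and hence weakly closed.

Suppose that a sequence of triples converges in norm. Their centers are bounded, and the functions defining them converge uniformly on bounded sets. By weak lower semicontinuity and uniqueness, the centers converge weakly to the center of the limit triple. Thus $C$ is stable under $m_p$. By Theorem 5.1, $C$ is a nonexpansive retract of $K$, and every nonexpansive retract containing $A_0$ contains $C$. □

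For example, let $E=X\oplus_pY$ with $1<p<\infty$, where $X$ and $Y$ are smooth, strictly convex and reflexive. For $K=E$, the operation $m_p$ acts coordinatewise. Hence the closure of the coordinate projection in $X$ of any nonexpansive retract of $E$ is a nonexpansive retract of $X$.

Next, we connect the two kinds of sunny retracts. The tangent cone of a convex set $C$ at $z\in C$ is
$$T_C(z)=\overline{\bigcup_{t>0}t(C-z)}.$$

**Theorem 5.3.** *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive Banach space $E$. Then the following conditions are equivalent:*

(i) *$C$ is a sunny nonexpansive retract of $E$;*

(ii) *$JT_C(z)$ is convex for every $z\in C$;*

(iii) *$T_C(z)$ is a sunny generalized nonexpansive retract of $E$ for every $z\in C$.*

*Proof.* Each $T_C(z)$ is weakly closed and $J^{-1}$ is norm-to-weak continuous, so $JT_C(z)$ is closed. Hence (ii) and (iii) are equivalent by Theorem 1.1.

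Assume (i). The increasing union $T_0=\bigcup_{t>0}t(C-z)$ has the three-ball property in $E$. Let $u_1,u_2\in T_C(z)$ and put $w=J^{-1}(Ju_1+Ju_2)$. For $h>0$, choose points of $T_0$ within distance $h^2$ of $u_1$ and $u_2$. Apply the three-ball property to the point $hw$, with these two points and $0$ as centers. We obtain $v_h\in T_0$ such that
$$\|v_h\|\le\|w\|,\qquad\|u_i-hv_h\|\le\|u_i-hw\|+2h^2\quad(i=1,2).$$
Therefore
$$\langle v_h,Ju_i\rangle\ge\frac{q(u_i)-q(u_i-hv_h)}h\ge\langle w,Ju_i\rangle-o(1).$$
A weak cluster point $v$ of $v_h$ as $h\downarrow0$ lies in $T_C(z)$ and satisfies $\|v\|\le\|w\|$ and $\langle v,Jw\rangle\ge\|w\|^2$. Strict convexity gives $v=w$. Thus the cone $JT_C(z)$ is closed under addition, and (ii) holds.

Assume (ii). Let $a_1,a_2,a_3\in C$, and let $z$ minimize $\sum_iq(\cdot-a_i)$ over $C$. The functional $\xi=\sum_iJ(a_i-z)$ is nonpositive on $T_C(z)$. By (ii), we have $\xi=Jw$ for some $w\in T_C(z)$. Hence $\|w\|^2=\langle w,\xi\rangle\le0$, so $\xi=0$. It follows that $z$ minimizes the same function over $E$. Theorem 5.1 with $K=E$ and $p=2$ now gives (i). □

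If $C$ is a subspace, all its tangent cones equal $C$. Lemma 2.1 then says that $x-Qx$ is annihilated by $JC$, so $Q$ is linear. Thus Theorem 5.3 contains Theorem 1.2.

We close by examining the assumptions. The number three cannot be lowered. Indeed, every convex set has the two-ball property, while every Banach space of dimension at least three that is not a Hilbert space contains a closed convex set that is not a nonexpansive retract [20].

Without smoothness, no fixed number of balls suffices.

**Example 5.4.** *For each $n\ge3$, there is a strictly convex norm on $\mathbb R^{n+1}$ for which a hyperplane has the $n$-ball property but not the $(n+1)$-ball property.*

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^n$, $\Sigma$ its unit sphere, and $S\subset\Sigma$ the set of vertices of a regular simplex. The function
$$\beta(u)=\frac{\operatorname{dist}(u,-S)-\operatorname{dist}(u,S)}{\operatorname{dist}(u,-S)+\operatorname{dist}(u,S)}\qquad(u\in\Sigma)$$
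is odd and continuous, and it attains its maximum $1$ exactly on $S$.

Let $c$ be the maximum of $\sum_{i=1}^n\lambda_i\beta(u_i)$ over all convex combinations with $u_i\in\Sigma$ and $\sum_{i=1}^n\lambda_iu_i=0$. No $n$ vertices have the origin in their convex hull, so $0\le c<1$. Define a strictly convex norm by
$$\|(y,t)\|=\sqrt{|y|^2+t^2}+\max_{u\in\Sigma}\bigl(y\cdot u+t\beta(u)\bigr)+c|t|.$$
Then $\|(y,0)\|=2|y|$, and
$$\|(y,t)\|\ge2y\cdot u+t(\beta(u)-s)\qquad(u\in\Sigma,\ |s|\le c).\tag{5.3}$$

Let $x=(y,t)$, let $a_1,\dots,a_n\in\mathbb R^n$, and put $r_i=\|x-(a_i,0)\|$. Let $z$ minimize $\sum_i(2|z-a_i|-r_i)_+^2$. Suppose that the minimum is positive. Differentiating, we get a convex combination $\sum_i\lambda_iu_i=0$, taken over the indices with $2|z-a_i|>r_i$, where $u_i=(z-a_i)/|z-a_i|$. The number $s=\sum_i\lambda_i\beta(u_i)$ satisfies $|s|\le c$, so (5.3) gives
$$\sum_i\lambda_ir_i\ge2\sum_i\lambda_i(y-a_i)\cdot u_i=2\sum_i\lambda_i|z-a_i|>\sum_i\lambda_ir_i.$$
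This is impossible. Hence $\mathbb R^n\times\{0\}$ has the $n$-ball property.

On the other hand, $\|(v,-t)\|=2-(1-c)t+o(t)$ as $t\downarrow0$ for each $v\in S$. For small $t>0$, the point $(0,t)$ is therefore at distance less than $2$ from all the points $(v,0)$. No point $(z,0)$ has this property, because the average of $|z-v|^2$ over $S$ is $|z|^2+1$.

The compactness assumption in Theorem 4.3 cannot simply be deleted either.

**Example 5.5.** *There is a smooth Banach space with a closed hyperplane that has the $n$-ball property for every $n$ but is not a nonexpansive retract.*

Let $E$ be the space of convergent real sequences, and put
$$\Phi(t)=(4|t|-3)_+^2,\qquad \Psi(x)=\sum_k\Phi(x(k))+\Phi\bigl(2\lim_kx(k)\bigr).$$
The set $U=\{\Psi\le1\}$ is the unit ball of an equivalent norm that dominates the supremum norm. On the open set $\{|\lim_kx(k)|<3/4\}$, which contains $U$, the convex function $\Psi$ is locally a finite sum of $C^1$ functions. Its derivative is nonzero where $\Psi=1$, so the norm is smooth.

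Let $x\in E\setminus c_0$, let $a_1,\dots,a_n\in c_0$, and put $r_i=\|x-a_i\|>0$. Choose $N$ such that $|a_i(k)|\le3r_i/4$ for all $i$ and all $k>N$. The truncation $z$ of $x$ after $N$ terms satisfies
$$\Psi((z-a_i)/r_i)\le\Psi((x-a_i)/r_i)\le1.$$
So $c_0$ has the $n$-ball property. However, $\|\mathbf 1-4e_k\|\le3$ for every $k$, where $\mathbf 1=(1,1,\dots)$ and $e_k$ is the $k$-th unit vector. A nonexpansive retraction onto $c_0$ would send $\mathbf 1$ to a null sequence all of whose terms are at least $1$, which is impossible.

We leave open whether the three-ball criterion holds for closed sets that are not weakly closed, when the space is smooth and reflexive but neither strictly convex nor uniformly smooth.
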